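\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Interpersonal trust: A short proof of absorption in a stochastic
coordination game with multi-agent learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Meylahn, den Boer and Mandjes considered a finite population whose members meet
in random pairs, play a coordination game with random payoffs, and learn by an
exponential moving average. They showed that it almost surely ends in universal
trust or universal doubt. We prove their theorem by estimating the probability
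of a single event. After any one act of doubt there is a fixed positive chance
that doubt is handed from agent to agent and that nobody who has received it
trusts again. It follows that the two actions cannot both occur infinitely
often. The argument needs a condition at only one end of the payoff
distribution, and it yields the exact condition for absorption.

\medskip\noindent
{\sc AMS Subject Classification (MSC2020).} Primary: 91A22 (Evolutionary
games); Secondary: 91D15 (Social learning), 60F20 (Zero-one laws).
\end{abstract}

\noindent\textbf{An agent who learns at a constant rate loses a definite share
of its confidence each time it is doubted. However trusting it was before, it
then has a definite chance of doubting the next agent it meets, who may do the
same to a third. In such a relay each agent, once doubted, sees trust at most
once more. Its belief therefore decays geometrically, which is fast enough for
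it to go on doubting forever with positive probability. Every act of doubt is a
new opportunity for a relay, so either doubt dies out or trust does.}

\section{Introduction}

Can trust and doubt coexist forever in a society whose members adapt to their
recent experience? Meylahn, den Boer and Mandjes~\cite{MBM} answer this in the
negative for a stochastic coordination game. By their main theorem, the vector
of beliefs is almost surely absorbed near $\bm 0$ (everyone doubts) or near
$\bm 1$ (everyone trusts), even when the expected motion points away from both.

Their proof has four lemmas, two for each corner. That the beliefs can stay in
a corner is shown by induction on the population size, with Abel's test, the
ratio test and repeated use of L'H\^opital's rule. That they can reach a corner
is shown by a path construction with two cases. A restarting argument joins
these parts.

We replace the four lemmas by one estimate, which concerns actions rather than
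corners. There are no separate steps for reaching and staying, no induction on
the population size, and no cases according to the current beliefs. Only doubt
has to be analyzed, because a population in which doubt occurs finitely often
has already settled on trust.

Absorption in learning models with a constant rate has a long history; see
Karlin~\cite{Karlin} and Norman~\cite{Norman}. Norman's general theory assumes
Lipschitz transition probabilities, whereas no such regularity is assumed here
away from the endpoints. Leshem and Scaglione~\cite{LS} use a martingale to
study a related opinion model, in which the probability of an action equals the
belief. Abrahamsson, Danev and Larsson~\cite{ADL} give a detailed proof of
consensus for that model. Meylahn~\cite{Meylahn} proves an analogue of the
theorem of~\cite{MBM} for a public goods game on networks. For the theorem
itself we know of no earlier argument other than that of its authors.

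Our ingredients have precedents. Spreading doubt along prescribed pairings and
bounding perpetual doubt by an infinite product both appear
in~\cite[Lemmas~3 and~1]{MBM}, and a product of the same shape as ours appears
in~\cite[Lemma~5]{ADL}. The last step is a standard use of L\'evy's zero-one
law~\cite{Durrett}. What we add is the relay event, which turns one act of
doubt directly into absorption, with a bound that does not depend on the
beliefs.

We recall the model in \S\ref{sec:model} and give the whole proof in
\S\ref{sec:analysis}. In \S\ref{sec:illustration}, on which the proof does not
depend, we show that it reaches the exact condition on the payoffs. We close in
\S\ref{sec:conclusion}.

\section{Model}\label{sec:model}

The model is that of~\cite{MBM}. There are $N\ge2$ agents, and agent $i$ enters
round $t=1,2,\ldots$ with a belief $x_i(t)\in[0,1]$. The initial vector
$\bm x(1)\in[0,1]^N$ is arbitrary. In each round one of the $\binom N2$ pairs
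is drawn uniformly to play a game, in which each member either trusts ($T$) or
doubts ($D$).

Before acting, each of the two privately draws payoffs $U,V,W,Y$ for the
outcomes $TT$, $TD$, $DT$, $DD$, where its own action is listed first. These
vectors have a common law with $\min(U,Y)>\max(V,W)$. All pairs and payoff
vectors are drawn independently.

\begin{assumption}[Myopic choice]\label{as:choice}
An agent with belief $x$ trusts exactly when $xU+(1-x)V\ge xW+(1-x)Y$, that is,
when its threshold $Z:=(Y-V)/(U-W+Y-V)$ is at most $x$.
\end{assumption}

\begin{assumption}[Learning rule]\label{as:learning}
Fix $\alpha\in(0,1)$ and put $\bar\alpha:=1-\alpha$. A game changes an agent's
belief from $x$ to $\bar\alpha x+\alpha$ if its opponent trusts, and to
$\bar\alpha x$ if its opponent doubts. The beliefs of agents outside the pair
do not change.
\end{assumption}

\begin{assumption}[Threshold distribution]\label{as:F}
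The distribution function $F$ of $Z$ satisfies $F(0)=0$, $F(1)=1$, and
$0<F(x)<1$ for $0<x<1$.
\end{assumption}

Thus, given the entire sequence of pairs and all earlier actions, the two
agents of a round act independently, and an agent with belief $x$ doubts with
probability $1-F(x)$. We say that an agent \emph{is doubted} when its opponent
plays $D$. Its new belief is then at most $\bar\alpha$. We write $\mathcal H_t$
for the $\sigma$-algebra generated by the pairs and actions of the first $t$
rounds.

\section{Asymptotic analysis}\label{sec:analysis}

The theorem comes first, then the one lemma it needs, and then its proof.
Derivatives at the endpoints may be one-sided.

\begin{theorem}[Almost sure absorption; Theorem~1 of~\cite{MBM}]\label{thm:main}
Let $0<\epsilon<\alpha$, and suppose that
$F^{(n_1)}(0),F^{(n_2)}(1)\in[0,\infty)$ for some positive integers $n_1,n_2$.
Then
\begin{equation}\label{eq:main}
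\mathbb P\Bigl(\exists t_0:\
\bigl\{\bm x(t)\in[0,\epsilon]^N\ \forall t>t_0\bigr\}\ \text{or}\
\bigl\{\bm x(t)\in[1-\epsilon,1]^N\ \forall t>t_0\bigr\}\Bigr)=1.
\end{equation}
\end{theorem}

\subsection{Absorption is possible after any doubt}

Put $\theta:=\sqrt{\bar\alpha^2+\alpha}$, so that $\bar\alpha<\theta<1$. The
hypothesis implies that $F'(0)$ exists and is finite. Hence $F(x)=O(x)$ as
$x\downarrow0$, and
\begin{equation}\label{eq:sum}
\sum_{m\ge1}F(\theta^m)<\infty.
\end{equation}
Each term of this convergent series is less than one, so
\[
p:=\binom N2^{-(N-1)}\prod_{m\ge1}\bigl(1-F(\theta^m)\bigr)^N>0.
\]
Let $E$ be the event that $T$ is played only finitely often.

\begin{lemma}[Relay of doubt]\label{lem:relay}
If some agent doubts in round $t$, then $\mathbb P(E\mid\mathcal H_t)\ge p$.
\end{lemma}

\begin{proof}
Condition on $\mathcal H_t$, and number the agents so that agent $1$ was
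doubted in round $t$. The \emph{relay} is the event that
\begin{itemize}
\item[(a)] agent $i$ meets agent $i+1$ in round $t+i$, for $i=1,\ldots,N-1$;
\item[(b)] agent $i$ doubts in all its games from round $t+i$ on, for
$i=1,\ldots,N$.
\end{itemize}
The relay implies $E$, and (a) has probability $\binom N2^{-(N-1)}$.

Condition also on an entire sequence of pairs satisfying (a), and count the
games of agent $i$ from round $t+i$ on. As long as (b) has not been violated,
\emph{agent $i$ enters its $m$-th game with belief at most $\theta^m$}. Indeed:
\begin{itemize}
\item It was doubted in round $t+i-1$, so it enters its first game with belief
at most $\bar\alpha\le\theta$.
\item Whatever it sees there, it enters its second game with belief at most
$\bar\alpha^2+\alpha=\theta^2$.
\item By (a), its second and later games fall in rounds $t+N$ and beyond, where
(b) binds every opponent. Each of them multiplies its belief by
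$\bar\alpha\le\theta$.
\end{itemize}
So, given no earlier violation, agent $i$ doubts in its $m$-th game with
probability at least $1-F(\theta^m)$. Multiplying these bounds round by round
shows that (b) has conditional probability at least
$\prod_{m\ge1}(1-F(\theta^m))^N$.
\end{proof}

\subsection{Proof of the main theorem}

We use L\'evy's zero-one law~\cite[\S4.6]{Durrett}: if $(\mathcal H_t)$ is an
increasing sequence of $\sigma$-algebras and
$E\in\sigma(\bigcup_t\mathcal H_t)$, then $\mathbb P(E\mid\mathcal H_t)$
converges almost surely to the indicator of $E$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $D$ is played infinitely often, then by Lemma~\ref{lem:relay} this limit
cannot be zero, so $E$ occurs. Hence, almost surely, only one of the two
actions is played from some round on.

Every agent almost surely plays infinitely many games, since it is drawn
independently in each round with probability $2/N$. If only $D$ remains, each
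further game multiplies its belief $x_i$ by $\bar\alpha$. If only $T$ remains,
each multiplies $1-x_i$ by $\bar\alpha$. Thus $\bm x(t)\to\bm0$ or
$\bm x(t)\to\bm1$, which gives~\eqref{eq:main}.
\end{proof}

The two remarks below are not needed for the theorem.

\begin{remark}[Doing without L\'evy's law]
Let $B$ be the set of belief vectors with some coordinate at most $\bar\alpha$.
Let $u$ be the supremum, over initial vectors in $B$, of the probability that
both actions occur infinitely often. From $B$, the relay with $t=0$ succeeds
with probability at least $p$. For both actions to recur it must fail, which is
seen in a finite round, and a later doubt must return the process to $B$. The
strong Markov property gives $u\le(1-p)u$, so $u=0$. From any other initial
vector the first doubt, if there is one, leads into $B$.
\end{remark}

\begin{remark}[Connected networks]
The relay also proves the extension to networks that is stated, with a sketch,
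in~\cite[Remark~2]{MBM}. Let the pairs be drawn independently from the edges of
a connected graph, each edge having probability at least $\rho>0$. Take a walk
$v_1,\ldots,v_L$ around a spanning tree, with $L=2N-1$, starting at the agent
doubted in round $t$. Require that $v_k$ meets $v_{k+1}$ in round $t+k$ for
$k<L$, and that $v_k$ doubts from round $t+k$ on for $k\le L$.

While this holds, $v_k$ enters round $t+k$ with belief at most $\bar\alpha$ and
leaves it with belief at most $\theta^2$. So the at most $2L$ doubts required
before round $t+L$ are all made at beliefs at most $\theta$. Counting from round
$t+L$, each agent enters its $m$-th game with belief at most $\theta^m$.
Lemma~\ref{lem:relay} therefore holds with
$p=\rho^L(1-F(\theta))^{2L}\prod_{m\ge1}(1-F(\theta^m))^N$, and the rest of the
proof is the same.
\end{remark}

\section{Illustration of the condition on $F$}\label{sec:illustration}

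The derivatives of $F$ entered only through~\eqref{eq:sum}. To see what this
condition amounts to, put
\[
J_0:=\int_0^1\frac{F(x)}{x}\,dx,\qquad
J_1:=\int_0^1\frac{1-F(1-x)}{x}\,dx.
\]

\begin{proposition}[Exact condition for absorption]\label{prop:exact}
Let $0<\epsilon<\alpha$ and $\bm x(1)\notin\{\bm0,\bm1\}$. Under
Assumptions~\ref{as:choice}--\ref{as:F} alone, the probability
in~\eqref{eq:main} is one if $\min(J_0,J_1)<\infty$, and zero otherwise.
\end{proposition}

\begin{proof}
For $c\in(0,1]$ and $\lambda\in(0,1)$, the integral test and the substitution
$x=c\lambda^s$ show that $\sum_mF(c\lambda^m)<\infty$ if and only if
$J_0<\infty$. So $J_0<\infty$ gives~\eqref{eq:sum}, and the proof in
\S\ref{sec:analysis} applies. Apart from~\eqref{eq:sum}, that proof needs only
that $F$ is non-decreasing and less than one on $(0,1)$. It therefore covers
$J_1<\infty$ as well, on exchanging $T$ with $D$, $x$ with $1-x$, and $F(x)$
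with $1-F(1-x)$.

Now let $J_0=J_1=\infty$, and take an agent with initial belief $c>0$. It
enters its $m$-th game with belief at least $c\bar\alpha^m$, so it trusts there
whenever its threshold is at most $c\bar\alpha^m$. Given the pairs, these
threshold events are independent, and their probabilities $F(c\bar\alpha^m)$
have infinite sum. By the second Borel--Cantelli lemma, $T$ is almost surely
played infinitely often. Symmetrically, so is $D$. Each $T$ leaves the opponent
with belief at least $\alpha>\epsilon$, and each $D$ leaves it with belief at
most $1-\alpha<1-\epsilon$. Hence neither corner retains the process.
\end{proof}

For example, $F(x)=x^r$ has $J_0=1/r$, so absorption holds for every $r>0$.
This includes the values $r<1$ simulated in~\cite{MBM}, for which $F'(0)$ is
infinite.

On the other hand, the continuous distribution function given by
\[
F(x)=1-F(1-x)=\frac1{2\log_2(1/x)},\qquad 0<x\le\tfrac12,
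\]
has $J_0=J_1=\infty$, so absorption fails. It arises from the payoffs $V=W=R$,
$Y=R+Z$ and $U=R+1-Z$, where $Z\sim F$ and $R$ is an independent continuous
random variable. Thus Theorem~\ref{thm:main} would be false if $n_1=n_2=0$ were
allowed. By Proposition~\ref{prop:exact}, it remains true if just one of the
two orders is zero.

\section{Conclusion}\label{sec:conclusion}

The absorption theorem of Meylahn, den Boer and Mandjes follows from one
observation: every act of doubt ends trust for good with probability at least
$p$. The same observation covers connected networks and every threshold
distribution for which absorption holds. The constant $p$ is very small when
$N$ is large or $\alpha$ is small, so the proof says little about the time to
absorption or about which corner is chosen. Both questions are explored by
simulation in~\cite{MBM}.

\end{document}
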